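# A Cutoff at $(N/2)\log_2\log_2N$ Steps for Steepest 2-change Descent on Well Spread City Sets with an application to Random Restart

Claude

*Autonomous unpublished manuscript*

**Abstract.**

We study the number of steps taken by steepest 2-change descent (best improvement 2-opt) for the traveling salesman problem. The main results concern *well spread* instances. With probability tending to 1, this class includes $N$ independent cities of bounded density, scaled to a cube of volume $N$, in any fixed dimension $m\ge2$. Put $D_N=(N/2)\log_2\log_2N$. From every start, the tour has length $O(N)$ after $D_N+O(N)$ steps. From all but a fraction $2^{-N}$ of the starts, it still has length at least $N(\log_2N)^2/2$ after $(1-o(1))D_N$ steps. Thus the typical descent is superlinear, and the location of this cutoff does not depend on the dimension, the norm or the density.

If distances are multiples of a fixed unit, or if the descent is stopped at a fixed tolerance, then almost every complete descent has $(1+o(1))D_N$ steps, and so does the longest one. In these cases this gives, to first order, the coefficient distribution asked for by Mendivil, Shonkwiler and Spruill. For exact distances and zero tolerance we prove only the lower bound on the complete descent.

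We also show that for an arbitrary city set in fixed dimension, steepest descent comes within a factor $O(\log N)$ of the optimum in $O(N\log\log N)$ steps.

**Keywords:** 2-opt, steepest descent, random restart, traveling salesman problem.

## §1 Introduction

The cost of a random restart search is the number of restarts times the length of a descent. Mendivil, Shonkwiler and Spruill [1] describe such a search by its *fundamental polynomial*

$$f(x)=p_0x+p_1x^2+\ldots+p_dx^{d+1}-1. \tag{1}$$

Here $p_k$ is the fraction of the states that lie outside the goal basin and $k$ steps above a local minimum. For the Traveling Salesman Problem (TSP) under steepest 2-change descent, they found by experiment that the $p_k$ concentrate at intermediate $k$, with a profile that hardly depends on the instance. They posed the explanation of this distribution as an open problem.

The known estimates of descent length are far from the observed values. For $N$ uniform cities in a square, Kern [2] obtained $O(N^{16})$ steps with high probability. Chandra, Karloff and Tovey [3] obtained $O(N^{10}\log N)$ in expectation, and Englert, Röglin and Vöcking [4] obtained $O(N^{13/3}\log N)$. See [5], [6] for Gaussian perturbations. These bounds cover every choice of improving steps and rest on estimates of the smallest possible gain. As noted in [6], experiments suggest a linear number of steps. We know of no earlier superlinear lower bound for random cities.

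We show that for steepest descent the number of steps is not linear. Throughout, logarithms are to base 2, and

$$D_N=\frac N2\log\log N. \tag{2}$$

Take $N$ uniform cities in a square of area $N$ and a uniformly random starting tour. With probability tending to 1, the ratio of the tour length to the optimum is still of order at least $(\log N)^2$ after

$$D_N-N\log\log\log N-O(N)$$

steps, and it is bounded after $D_N+O(N)$ steps. The delay is not due to distance in the search space, since any tour can be turned into any other by $N$ 2-changes [1, Theorem 7].

**Rounds**

The idea behind (2) is as follows. Suppose that the links have length about $\ell$. A link is described by its two ends, so most links have a partner whose two ends are within about $\sqrt\ell$ of their own. Exchanging such a pair gains almost their whole length, and steepest descent must do at least as well. It therefore consumes the long links two at a time and leaves links of length about $\sqrt\ell$. One *round* of $N/2$ steps takes the square root of the link length, and about $\log\log N$ rounds are needed.

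The difficulty lies in the lower bound. After the first round the tour is a complicated function of the start, and the later rounds might do much better than a square root. We exclude this by counting backwards. A round is nearly described by a matching of the links that it leaves behind, and the order of its steps need not be recorded. The resulting bound on the number of ancestors of a tour is only just large enough to account for all $(N-1)!/2$ starts. This forces nearly all of the rounds to be nearly full.

In Section 2 we define well spread instances by two deterministic conditions and verify them for random cities. We also give a packing lemma. Its idea, that long links with nearby ends can be profitably exchanged, comes from [3], where it is applied to local minima. Lancia and Vidoni [7] use exchanges of this kind to analyze the first step from a random tour.

In Section 3 we establish the structure of a round and deduce the upper bound, Theorem 2. The same argument gives Theorem 3 on arbitrary city sets in $\mathbb R^m$.

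In Section 4 we count ancestors and prove the lower bound, Theorem 4. We also show that on a logarithmic scale the tour length falls as a staircase.

In Section 5 we return to (1). For well spread instances with rounded distances or a fixed tolerance, we find its degree and the location of its coefficients to first order, and we express its root in terms of $N$ and the size of the goal basin. The restriction is needed because our upper bound, unlike those of [2]–[6], does not count steps of arbitrarily small gain.

## §2 Steepest Descent and Well Spread City Sets

An instance consists of $N$ cities with a metric $|xy|$ of diameter $\Delta$. A tour $T$ is an undirected Hamiltonian cycle, its edges are *links*, and $wt(T)$ is its length. Orient $T$ in either way. The *gain* of two distinct links $a\to b$ and $c\to d$ is

$$|ab|+|cd|-|ac|-|bd|. \tag{3}$$

If the links share a city, this is 0. Otherwise it is the decrease in length under the 2-change which replaces $ab,cd$ by $ac,bd$. Let $G(T)\ge0$ be the largest gain in $T$.

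**Definition 1.** A *steepest descent* is a sequence $T_0,T_1,\ldots$ in which, as long as $G(T_t)>0$, step $t$ produces $T_{t+1}$ by a 2-change of gain $G(T_t)$. Ties are broken arbitrarily. Once $G(T_t)=0$ no further steps are made and the sequence stays constant. For $h>0$ let $\tau(h)$ be the first $t$ with $G(T_t)\le h$.

Thus every step before time $\tau(h)$ gains more than $h$. Note that $G(T_t)$ need not be monotone in $t$.

For each $r\ge2$ fix a partition of the cities into *$r$-cells* of diameter at most $r$. The distance between two cells is the least distance between a city of one and a city of the other. Let $M(r,\ell)$ be the number of ordered pairs of $r$-cells, equal or not, at distance at most $\ell$.

**Definition 2.** Let $m>1$ and $A\ge1$. An instance is *well spread*, with constants $m$ and $A$, if the partitions can be chosen so that

$$M(r,\ell)\le AN\ell^m/r^{2m}\qquad\text{for }2\le r\le\Delta,\ \ell\ge r, \tag{4}$$

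and if for every city $x$

$$\#\{y:|xy|\le\ell\}\le A\ell^m\log N\qquad\text{for }\ell\ge1. \tag{5}$$

We write $L=\log N$. The letter $C$ denotes constants depending only on $m$ and $A$, and $N$ is assumed large in terms of these. Taking $r=\ell=\Delta$ in (4) when $\Delta\ge2$ shows that $\Delta\le AN^{1/m}$.

**Proposition 1.** *Let $m\ge2$ be an integer and let the cities lie in $[0,N^{1/m}]^m$. Measure distance by an $\ell_p$ norm, either exactly or rounded up to a multiple of some $\delta\in(0,1]$. Then (4) holds with $A$ depending only on $m$. If the cities are independent with densities at most $\phi/N$, where $\phi$ is fixed, then with probability tending to 1 the instance is well spread and every tour has length at least $cN$, where $c=c(m,\phi)>0$.*

*Proof.* Rounding up preserves the triangle inequality. Use the cells of a grid of side $r/(2m)$. Their diameter is at most $r/2+1\le r$. For $r\le\Delta$ there are $O(N/r^m)$ of them, and each is within distance $\ell$ of $O((\ell/r)^m)$ cells. This gives (4).

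Cover the cube by at most $2^mN$ unit grid cubes. One of these contains $k$ or more cities with probability at most $\phi^k/k!$. So with probability tending to 1 none contains more than $L$ cities. A ball of radius $\ell\ge1$ meets $O(\ell^m)$ of them, which gives (5).

Finally let $w$ be the length of the path through the cities in a fixed order. Integrating out one city at a time,

$$\Pr(w\le cN)\le e^N\,E\,e^{-w/c}\le e^N(C\phi c^m/N)^{N-1}.$$

There are fewer than $N^{N-1}$ orders beginning with city 1, so for small $c$ the union bound tends to 0. ▮

**Packing long links**

**Lemma 1.** *(a) Each link removed by a 2-change has length at least half the gain.*

*(b) Let $U,W$ be $r$-cells. An oriented tour $T$ has at most one link from $U$ to $W$ that is longer than $G(T)/2+r$.*

*Proof.* Since $|ab|\le|ac|+|cd|+|db|$, the quantity (3) is at most $2|cd|$, and by symmetry at most $2|ab|$. Two links as in (b) would have $|ab|+|cd|>G(T)+2r$ and $|ac|+|bd|\le2r$. Their gain would exceed $G(T)$. ▮

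Suppose that $G(T)\le h$ and $u\ge h\ge4$. By Lemma 1(b) with $r=u/2$,

$$\#\{e\in T:u<|e|\le2u\}\le M(u/2,2u). \tag{6}$$

Let $\Lambda(h)$ be the largest possible total length of the links longer than $h$ in a tour with $G(T)\le h$. Under (4) the right side of (6) is at most $8^mAN/u^m$ for $u<\Delta$. Summing over $u=h,2h,4h,\ldots$ and using $m>1$ proves the following.

**Lemma 2.** *Assume (4) and let $h\ge4$. A tour with $G(T)\le h$ has at most $CNh^{-m}$ links longer than $h$, and $\Lambda(h)\le CNh^{1-m}$.*

## §3 The Rounds of a Descent

**Definition 3.** For $\ell>\ell'$, the *round from $\ell$ to $\ell'$* consists of the steps $t$ with $\tau(\ell)\le t<\tau(\ell')$.

**Theorem 1.** *Let $\ell>\ell'\ge48$ and $r=\ell'/24$. In any steepest descent on any metric instance, the steps of the round from $\ell$ to $\ell'$ can be classed as regular or exceptional so that the following hold.*

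*(a) A regular step removes two links of length at most $\ell$, and the two links that it inserts are not removed during the round. There are at most $N/2$ regular steps.*

*(b) The number of exceptional steps is at most*

$$\sum_h\Big(16M(r,h)+\frac{8\Lambda(h)}h\Big), \tag{7}$$

*where $h$ runs over the numbers $2\ell',4\ell',8\ell',\ldots$ below $2\ell$.*

*(c) Under (4), the number of exceptional steps is at most $CN(\ell/\ell'^2)^m$.*

*Proof.* If $r>\Delta$, then every gain is at most $2\Delta<\ell'$ and the round is empty. So assume $r\le\Delta$. For a link $e$ let $\rho(e)$ be the distance between the $r$-cells of its ends, so that

$$\rho(e)\le|e|\le\rho(e)+2r.$$

Put $\gamma_t=\min_{s\le t}G(T_s)$. Call $e$ *overdue at time $t$* if $\rho(e)>\gamma_t/2+r$. A link which is not overdue has length at most $\gamma_t/2+3r$. Step $t$ is *regular* if neither removed link is overdue at time $t$, and *exceptional* otherwise.

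(a) During the round $\gamma_t\le\ell$, so a regular step removes links of length at most $\ell/2+3r\le\ell$. It gains at least $\gamma_t$, so the links that it inserts have total length at most

$$2(\gamma_t/2+3r)-\gamma_t=6r. \tag{8}$$

Every step of the round gains more than $\ell'=24r$. By Lemma 1(a) it removes only links longer than $12r$. Hence the links inserted by regular steps are never removed during the round. They are therefore distinct links of $T_{\tau(\ell')}$, and there are at most $N/2$ such steps.

(b) The round is covered by the *phases* $\tau(h)\le t<\tau(h/2)$, with $h$ as in (7). Fix a nonempty phase. In it $h/2<\gamma_t\le h$, and also $r\le h/48$.

Let $\Phi$ be the total length of the overdue links of the current tour. We update it in two stages. First step $t$ is made with the threshold $\gamma_t$ held fixed. Then, if $t+1$ is still in the phase, $\gamma_t$ is replaced by $\gamma_{t+1}$.

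*The initial value.* At $t=\tau(h)$ we have $\gamma_t=G(T_t)$. By Lemma 1(b), each ordered pair of cells carries at most one overdue link. So the overdue links of length at most $h$ contribute at most $hM(r,h)$ to $\Phi$. The longer ones contribute at most $\Lambda(h)$.

*The effect of a step.* A regular step removes no overdue link, and by (8) it inserts none. Now let an exceptional step remove $e$ and $e'$, with $e$ overdue. The inserted links have total length at most $|e|+|e'|-\gamma_t$. If $e'$ is also overdue, $\Phi$ falls by at least $\gamma_t$. If not, it falls by at least

$$\gamma_t-|e'|\ge\gamma_t/2-3r\ge h/4-h/16.$$

In either case it falls by at least $h/8$.

*The effect of lowering the threshold.* If $\gamma_{t+1}<\gamma_t$, then $\gamma_{t+1}=G(T_{t+1})$. The links which now become overdue are those with

$$\gamma_{t+1}/2+r<\rho(e)\le\gamma_t/2+r.$$

Each has length at most $h/2+3r\le h$. By Lemma 1(b) applied to $T_{t+1}$, an ordered pair of cells carries at most one of them. The displayed intervals are disjoint for different $t$, and $\rho(e)$ depends only on the pair of cells. So each ordered pair contributes at most once in the entire phase, and these increases total at most $hM(r,h)$.

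Since $\Phi\ge0$, the phase has at most $(8/h)\big(2hM(r,h)+\Lambda(h)\big)$ exceptional steps. This proves (7).

(c) By (4) and Lemma 2, the sum (7) is at most $CN(\ell^m/\ell'^{2m}+1/\ell'^m)$. The first term dominates because $\ell>\ell'$. ▮

**The upper bound**

Define the scales

$$\sigma_j=N^{1/(m2^j)},\qquad x_j=\log\sigma_j=\frac L{m2^j},\qquad j=0,1,\ldots$$

Each $\sigma_j$ is the square root of the one before.

**Theorem 2.** *Assume (4). In every steepest descent, $wt(T_t)\le CN$ for $t\ge D_N+CN$. For every $\delta\in(0,1]$, at most $D_N+CN/\delta$ steps gain $\delta$ or more.*

*Proof.* Let $K$ be the largest $j$ with $x_j\ge1$. Then $K\le\log L$ and $x_K<2$. Put $h_j=48Ax_j^2\sigma_j$ for $0\le j\le K$. This sequence decreases and stays above 48. Also $h_0\ge2\Delta$, so that $\tau(h_0)=0$. Since

$$\frac{h_j}{h_{j+1}^2}=\frac1{3Ax_j^2},$$

Theorem 1 gives

$$\tau(h_K)\le\sum_{j<K}\Big(\frac N2+\frac{CN}{x_j^{2m}}\Big)\le D_N+CN.$$

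Now $48\le h_K\le768A$, so by Lemma 2 the tour at time $\tau(h_K)$ has length at most $Nh_K+\Lambda(h_K)\le CN$. The length never increases. In particular, at most $CN/\delta$ later steps can gain $\delta$ or more. ▮

**Arbitrary city sets**

Improving sequences can be exponentially long in the plane [4], and for general distances there are starts from which all of them are [8]. We now show that in fixed dimension steepest descent nevertheless needs only a nearly linear number of steps to attain the logarithmic ratio proved for local minima in [3]. (The exact worst ratio of a local minimum in the plane has order $\log N/\log\log N$, see [9].)

**Theorem 3.** *Let $m\ge1$ be an integer. For any $N$ cities in $\mathbb R^m$ under an $\ell_p$ norm, and any starting tour, steepest descent is within a factor $C\log N$ of the optimum after $CN\log\log N$ steps. Here $C$ depends only on $m$.*

*Proof.* Scale so that the optimal tour has length $N$. Then $\Delta\le N/2$. Use the cells of a grid of side $r/m$. For $r\le\Delta$ the optimal polygon can be cut into at most $2N/r$ arcs of length at most $r$, and each arc meets $O(1)$ grid cubes. Hence

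$$M(r,\ell)\le CN\ell^m/r^{m+1}\qquad(\ell\ge r).$$

By (6), the links with length in $(u,2u]$ have total length at most $CN$ whenever $u\ge\max(G(T),4)$. So $\Lambda(h)\le CNL$ for $h\ge4$. By Theorem 1(a) and (b), the round from $\ell$ to $\ell'$ has at most

$$\frac N2+CN\Big(\frac{\ell^m}{\ell'^{m+1}}+\frac L{\ell'}\Big)$$

steps. Put $h_0=N$ and $h_{j+1}=\max(h_j^{m/(m+1)},L)$. Then $\tau(h_0)=0$, each round has at most $CN$ steps, and the value $L$ is reached after at most $C\log L$ rounds. At time $\tau(L)$ the tour has length at most $NL+\Lambda(L)\le CNL$. ▮

## §4 Counting the Ancestors of a Tour

In this section the instance is well spread. We use the thresholds and times

$$\ell_j=L^2\sigma_j,\qquad\tau_j=\tau(\ell_j),$$

and call the round from $\ell_j$ to $\ell_{j+1}$ *round $j$*. Since $\ell_0\ge2\Delta$, we have $\tau_0=0$. Since $\ell_j/\ell_{j+1}^2=L^{-2}$ and $\ell_j\ge L^2$, Theorem 1(c) and Lemma 2 give the following.

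**Fact.** *Round $j$ has at most $N/L$ exceptional steps, and $T_{\tau_j}$ has at most $N/L$ links longer than $\ell_j$.*

By (5), the number of cities within distance $\ell_j$ of a given city is at most

$$V_j=AL^{2m+1}N^{2^{-j}}. \tag{9}$$

**Lemma 3.** *Given $j$ and a tour $T$, the number of starting tours having a steepest descent with $T_{\tau_j}=T$ is at most*

$$N^{(1-2^{-j})N}L^{CNj}.$$

*Proof.* We bound the number of possibilities for $T_{\tau_i}$ when $T'=T_{\tau_{i+1}}$ is given. Regard tours as indicator vectors on the pairs of cities. Then

$$T_{\tau_i}=T'+\sum(\text{links removed}-\text{links inserted}),$$

where the sum is over the steps of round $i$. So it suffices to describe these steps without their order.

An exceptional step is described by four cities. Padding with dummy entries, the list of exceptional steps has at most $N^{4N/L}=2^{4N}$ possibilities.

For the regular steps, fix an orientation of $T'$. By Theorem 1(a) they insert disjoint pairs of links of $T'$. Mark one link in each pair. There are at most $2^N$ possible sets of marked links, each of size at most $N/2$.

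Let $a\to c$ be a marked link. The step that inserted it removed a link $ab$ with $|ab|\le\ell_i$, which leaves at most $V_i$ choices for $b$. The other inserted link $bd$ is one of the two links of $T'$ at $b$. These choices determine the step, because the other removed link is $cd$.

Altogether the number of possibilities for $T_{\tau_i}$ is at most

$$2^{5N}(2V_i)^{N/2}\le N^{2^{-i-1}N}L^{CN}.$$

Now multiply over $i=0,\ldots,j-1$. ▮

The number of tours that can occur at time $\tau_j$ is at most about $N^{2^{-j}N}$. Its product with the bound of Lemma 3 is about $N^N$, which is about the number of starts. So any substantially smaller family of tours is reached from very few starts. We apply this to tours with many short links.

**Lemma 4.** *There is a constant $C_1\ge1$, depending only on $m$ and $A$, with the following property. Let $0\le j\le\log L$ and $0<u\le x_j$. For all but a fraction $2^{-2N}$ of the starting tours, in every steepest descent, $T_{\tau_j}$ has fewer than*

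$$n=C_1N(\log L)^2/u$$

*links of length at most $2^{-u}\sigma_j$.*

*Proof.* Call a link *short* if its length is at most $2^{-u}\sigma_j$, *long* if its length exceeds $\ell_j$, and *medium* otherwise. We count the tours with at least $n$ short links and at most $N/L$ long links. By the Fact, these include every $T_{\tau_j}$ for which the conclusion fails.

List such a tour from city 1. There are at most $3^N$ sequences of link types. Given the type of a link and its first city, the next city has at most $N$ choices if the link is long and at most $V_j$ if it is medium. If it is short there are at most $2^{-u}V_j$ choices, by (5) and $2^{-u}\sigma_j\ge1$. So the number of these tours is at most

$$3^NN^{N/L}V_j^N2^{-un}\le N^{2^{-j}N}L^{CN}2^{-un}.$$

By Lemma 3 they are reached from at most $N^NL^{CN(j+1)}2^{-un}$ starts. There are $(N-1)!/2\ge N^N2^{-2N}$ starts in all, and $j+1\le2\log L$. The fraction in question is therefore at most

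$$2^{\,2N+2CN(\log L)^2-un}.$$

Take $C_1=2C+4$. ▮

**The lower bound**

**Theorem 4.** *On a well spread instance the following holds for all but a fraction $2^{-N}$ of the starting tours. Every steepest descent begins with at least*

$$D_N-N\log\log\log N-CN \tag{10}$$

*steps of gain greater than 1, after which the tour still has length at least $N(\log N)^2/2$.*

*Proof.* Let $J$ be the largest integer with

$$2^J\le\frac L{16C_1m(\log L)^2}.$$

Then $\log L-2\log\log L-C\le J\le\log L$. For each $j=0,\ldots,J$ apply Lemma 4 with $u=x_j/4$. This excludes a fraction at most $(J+1)2^{-2N}\le2^{-N}$ of the starts. For the others, the number of links of $T_{\tau_j}$ of length at most $\sigma_j^{3/4}$ is less than

$$n_j=\frac{4C_1m2^jN(\log L)^2}L\le2^{j-J}\frac N4.$$

For $j\le J$ we have $x_j\ge16(\log L)^2\ge8\log L$. Hence $\sigma_j^{1/4}\ge L^2$, which says that $\sigma_j^{3/4}\ge\ell_{j+1}$.

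So at the beginning of round $j$ at least $N-n_j$ links are longer than $\ell_{j+1}$. By the Fact, at most $N/L$ are at its end. A step removes two links, and therefore

$$\tau_{j+1}-\tau_j\ge\frac12\Big(N-n_j-\frac NL\Big). \tag{11}$$

Summing over $j<J$ gives $\tau_J\ge JN/2-N$, which is at least (10). Every step before $\tau_J$ gains more than $\ell_J>1$. Finally, $T_{\tau_J}$ has at least $3N/4$ links longer than $\ell_{J+1}\ge L^2$. ▮

Theorem 2 shows in particular that the optimal tour has length at most $CN$. Combining Theorems 2 and 4 with Proposition 1 gives the cutoff announced in the Introduction.

**Corollary 1.** *For the random cities of Proposition 1 and a uniformly random start, there is a constant $B=B(m,\phi)$ such that, with probability tending to 1, the following holds for every $R$ with $B\le R\le(\log N)^2/B$. The number of steps that steepest descent takes to come within a factor $R$ of the optimum is*

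$$\frac N2\log\log N+O(N\log\log\log N).$$

**Remark 1.** Taking $R$ of order $\log N$ shows that the order $N\log\log N$ in Theorem 3 cannot be improved for $m\ge2$.

**The staircase**

The individual rounds can be seen in the tour length.

**Theorem 5.** *Fix an integer $j\ge0$ and $0<\varepsilon<1/2$. On a well spread instance with $N$ sufficiently large, for all but a fraction $2^{-N}$ of the starting tours, every steepest descent satisfies*

$$\frac{wt(T_t)}N=N^{1/(m2^j)+o(1)}\qquad\text{uniformly for}\quad(j+\varepsilon)\frac N2\le t\le(j+1-\varepsilon)\frac N2.$$

*Proof.* By Theorem 1(a) and the Fact, $\tau_j\le j(N/2+N/L)\le t$. So $wt(T_t)\le N\ell_j+\Lambda(\ell_j)\le2NL^2\sigma_j$.

For the other direction apply Lemma 4 with $u=\sqrt L$ to each index $i=0,\ldots,j$. All but $o(N)$ links of $T_{\tau_i}$ are then longer than $2^{-\sqrt L}\sigma_i$, which exceeds $\ell_{i+1}$ for large $N$. As in (11), it follows that $\tau_j\ge jN/2-o(N)$. The steps between $\tau_j$ and $t$ therefore remove at most $(1-\varepsilon)N+o(N)$ links. At least $\varepsilon N/2$ links longer than $2^{-\sqrt L}\sigma_j$ remain in $T_t$. ▮

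In the plane, the mean link length thus passes through $N^{1/2},N^{1/4},N^{1/8},\ldots$, up to factors $N^{o(1)}$, and drops once every $N/2$ steps.

## §5 Application to Random Restart

Fix a rule for breaking ties which depends only on the current tour, and a tolerance $\delta\in(0,1]$. The *$\delta$-descent* makes a steepest step if $G(T)\ge\delta$ and otherwise stops. When all distances are multiples of $\delta$, so are all gains. The $\delta$-descent is then the complete steepest descent to a 2-opt tour.

As in [1], let $\theta$ be the fraction of tours whose descent ends at an optimal tour. Let $p_k$ be the fraction whose descent ends elsewhere after exactly $k$ steps, and suppose $\theta<1$. Write $d$ for the largest $k$ with $p_k>0$, and $\eta>1$ for the positive root of (1). The reciprocal of $\eta$ is the geometric convergence rate of the restarted search. The mean number of iterations between unsuccessful restarts is

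$$\beta=\frac1{1-\theta}\sum_k(k+1)p_k.$$

**Theorem 6.** *Consider $\delta$-descent on well spread instances, with $\delta$ fixed or, more generally, with $\delta\log\log N\to\infty$. Then*

$$d\le D_N+CN/\delta\qquad\text{and}\qquad\sum_{k<D_N-N\log\log\log N-CN}p_k\le2^{-N}.$$

*If also $\theta\le1-2^{-N/2}$, then*

$$d\sim\beta\sim\frac N2\log\log N\qquad\text{and}\qquad\ln\eta\sim\frac{2\ln\big(1/(1-\theta)\big)}{N\log\log N}. \tag{12}$$

*Proof.* A $\delta$-descent is an initial segment of a steepest descent. All of its steps gain at least $\delta$, and it does not stop while the best gain exceeds 1. So the first two assertions follow from Theorems 2 and 4.

The probabilities $p_k/(1-\theta)$ then give mass at most $2^{-N/2}$ to the values of $k$ below (10). Hence

$$(1-o(1))D_N\le\beta\le d+1\le(1+o(1))D_N.$$

Finally $\sum_kp_k\eta^{k+1}=1$, so

$$(1-\theta)\eta^\beta\le1\le(1-\theta)\eta^{d+1}.$$

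The left inequality is convexity, as in [1, Theorem 4], and the right one uses $\eta>1$. Taking logarithms gives (12). ▮

Under these hypotheses the two observations of [1] have precise asymptotic counterparts. The search trees are bushy, since all but an exponentially small fraction of the tours lie at $1-o(1)$ times the greatest depth. The location of the coefficients is independent of the instance to first order, since it depends only on $N$. By (12), the same is true of $\ln\eta$ once $\theta$ is given.

**Remark 2.** For exact distances and zero tolerance, Theorems 2–5 and Corollary 1 apply as stated. In particular, the bound on the low order coefficients in Theorem 6 still holds. What we have not proved in that case is the matching upper bound for the complete descent. It would follow for random cities if the steps of gain below $(\log\log N)^{-1/2}$ were shown to number $o(N\log\log N)$.

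**Remark 3.** The results are asymptotic and give no numerical prediction for problems as small as those in [1]. The factor $\log\log N$ grows only from about 2.3 at $N=29$ to about 4.3 at $N=10^6$, which may be why the number of steps appears linear in experiments.

## References

[1] Mendivil, F., Shonkwiler, R., Spruill, M. C., *An analysis of Random Restart and Iterated Improvement for Global Optimization with an application to the Traveling Salesman Problem*, J. Optim. Theory Appl., Vol. 124, 2005.

[2] Kern, W., *A Probabilistic Analysis of the Switching Algorithm for the Euclidean TSP*, Math. Programming, Vol. 44, pp. 213–219, 1989.

[3] Chandra, B., Karloff, H., Tovey, C., *New Results on the Old k-Opt Algorithm for the Traveling Salesman Problem*, SIAM J. Comput., Vol. 28, pp. 1998–2029, 1999.

[4] Englert, M., Röglin, H., Vöcking, B., *Worst Case and Probabilistic Analysis of the 2-Opt Algorithm for the TSP*, Algorithmica, Vol. 68, pp. 190–264, 2014; corrected version arXiv:2302.06889.

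[5] Manthey, B., van Rhijn, J., *Improved Smoothed Analysis of 2-Opt for the Euclidean TSP*, arXiv:2211.16908.

[6] Künnemann, M., Manthey, B., Veenstra, R., *Smoothed Analysis of the 2-Opt Heuristic for the TSP under Gaussian Noise*, arXiv:2308.00306.

[7] Lancia, G., Vidoni, P., *Algorithmic strategies for finding the best TSP 2-OPT move in average sub-quadratic time*, arXiv:2403.19878.

[8] Heimann, S., Hoang, H. P., Hougardy, S., *Closing All-Exp Gaps in Local Search for the Traveling Salesman Problem and Maximum Constraint Assignment*, arXiv:2610.31513.

[9] Brodowsky, U. A., Hougardy, S., *The Approximation Ratio of the 2-Opt Heuristic for the Euclidean Traveling Salesman Problem*, arXiv:2010.02583.
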